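# The Exact Global Rate of Semismooth Newton Methods for Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global behavior of the three semismooth Newton methods that Gargiani, Micheli, Tsiamis and Lygeros proposed for risk-averse Markov decision processes. The first method solves one risk-neutral problem per iteration, and we determine its worst-case convergence rate exactly, for every coherent risk measure and every discount factor $\gamma$. For spectral risk measures the rate has a closed form, given by Spitzer's identity for random walks. In general, the method replaces the horizon $1/(1-\gamma)$ of value iteration by a quantity of order $1+\gamma h^2/(1-\gamma)$, where $h$ is the Hellinger diameter of the risk envelopes. On black-box envelopes of given total variation diameter, it is exactly minimax optimal among deterministic methods. The same analysis gives iteration bounds for policy iteration that can stay bounded as $\gamma\to1$. Finally, we answer the open question on the global convergence of the third method: the threshold is a total variation diameter of order $(1-\gamma)^2$.

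## 1 Introduction

In a risk-averse Markov decision process (MDP), the conditional expectation in the Bellman equation is replaced by a coherent risk measure [2]. Evaluating the Bellman operator then takes one convex program per state-action pair. Value iteration needs on the order of $\log(1/\varepsilon)/(1-\gamma)$ evaluations to gain a factor $\varepsilon$, which is prohibitive for long horizons.

Gargiani, Micheli, Tsiamis and Lygeros [1] proposed three semismooth Newton methods for this problem. SNM I solves a sequence of risk-neutral MDPs, SNM II is risk-averse policy iteration, and SNM III solves one linear system per iteration. In their benchmarks all three need far fewer iterations than value iteration. They explain this by local quadratic convergence, in a neighborhood of the solution that depends on the instance. They give no global rate for SNM I, and they leave the global convergence of SNM III open.

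The classical Newton analysis of policy iteration is also local, or requires smoothness [3, 4]. Global complexity bounds rest instead on the fact that policy iteration contracts at least as fast as value iteration. This is so for MDPs and turn-based games [5, 6, 7] and in the recent work on robust MDPs [9, 10]. Bounds free of $\gamma$ are known under recurrence assumptions [7, 8]. The closest result in spirit to ours is the geometric rate for finite-horizon diffusions with controlled drift in [11]. None of these results says how the global speed of Newton's method depends on the risk measure.

In this work we determine that dependence. In particular,

1. we identify, for every coherent risk measure, a number $\rho\le\gamma$ such that the worst-case error reduction of $k$ steps of SNM I over all finite MDPs is exactly $\rho^k$ (Theorem 4);
2. we show that for a spectral risk measure
$$\rho=1-\exp\Big(-\sum_{t\ge1}\frac{\gamma^t}{t}V_t\Big),$$
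where $V_t$ is the total variation distance between $t$ independent samples from the risk spectrum and $t$ from its mirror image (Theorem 5);
3. we determine $\log(1/\rho)$ within a factor 8 for all risk measures, in terms of the Hellinger diameter of the envelopes (Theorem 2);
4. we prove that no deterministic method with the same information improves on SNM I, over the class of envelopes of given total variation diameter (Theorem 7);
5. we extend the strongly polynomial iteration bounds for policy iteration from a fixed discount factor to a fixed value of $\gamma h^2/(1-\gamma)$, with $h$ measured across actions (Theorem 8);
6. we locate the threshold for global convergence of SNM III up to a constant factor (Theorem 9).

Section 2 describes the problem. Section 3 recalls the methods and proves a comparison lemma on which the rates rest. Sections 4–6 treat the three methods in turn, and Section 7 discusses consequences for computation.

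## Notation

We write $e$ for the vector of ones, $\mathbf 1_i$ for the $i$-th unit vector and $\|\cdot\|$ for the infinity norm. Inequalities between vectors or functions hold pointwise, and $(t)_+=\max\{t,0\}$. For probability vectors $p$ and $q$, the total variation distance is $1-\sum_j\min\{p_j,q_j\}$ and the squared Hellinger distance is $1-\sum_j\sqrt{p_jq_j}$.

## 2 Risk-Averse Markov Decision Processes

The MDP has $n$ states, at most $m$ actions per state, a discount factor $\gamma\in(0,1)$, stage costs $g(i,a)$ and nominal transition distributions $\mu(i,a)$. Risk aversion is described in dual form. Each pair $(i,a)$ has an *envelope* $\mathcal P(i,a)$, which is a nonempty compact convex set of probability vectors. For a policy $\pi$, let $g_\pi(i)=g(i,\pi(i))$ and
$$(D_\pi v)(i)=g_\pi(i)+\gamma\max_{p\in\mathcal P(i,\pi(i))}\langle p,v\rangle,\qquad (Dv)(i)=\min_\pi\,(D_\pi v)(i).$$
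A stochastic matrix is *worst-case for* $(\pi,v)$ if its rows attain these maxima.

The operators $D_\pi$ and $D$ are monotone $\gamma$-contractions, and the optimal cost $v^*$ is the fixed point of $D$ [2]. We often use the following fact. If $F$ is a monotone contraction with fixed point $w$, then $v\le Fv$ implies $v\le w$, and $v\ge Fv$ implies $v\ge w$.

To compare MDPs of different sizes under one risk measure, we use the following notion. A *risk model* assigns an envelope $\mathcal P(\mu)$ to every finite probability vector $\mu$, in a way that commutes with permuting coordinates and with appending zero coordinates. An MDP *uses* the model if $\mathcal P(i,a)=\mathcal P(\mu(i,a))$. Every law-invariant coherent risk measure defines a risk model. For instance, Conditional Value at Risk, $\mathrm{CVaR}_\zeta$, has the envelope $\{p:p\le\mu/\zeta\}$. The *pair set* of a risk model is
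$$\mathcal E=\{(p,q):\ p,q\in\mathcal P(\mu)\text{ for some }\mu\}.$$

## 3 Semismooth Newton Methods

Given $v_k$, choose for every $(i,a)$ a maximizer $q_k(i,a)$ of $\langle\cdot,v_k\rangle$ over $\mathcal P(i,a)$. These maximizers define a risk-neutral Bellman operator
$$(T_kv)(i)=\min_a\{g(i,a)+\gamma\langle q_k(i,a),v\rangle\},$$
which satisfies $T_k\le D$ and $T_kv_k=Dv_k$. Let $\pi_{k+1}$ satisfy $D_{\pi_{k+1}}v_k=Dv_k$, and let $Q_k$ be worst-case for $(\pi_{k+1},v_k)$. The methods of [1] define $v_{k+1}$ as the solution of

- SNM I: $\;v_{k+1}=T_kv_{k+1}$,
- SNM II: $\;v_{k+1}=D_{\pi_{k+1}}v_{k+1}$,
- SNM III: $\;v_{k+1}=g_{\pi_{k+1}}+\gamma Q_kv_{k+1}$.

In the language of stochastic games, the first two are the Hoffman–Karp iterations of the two players [12]. The third is the iteration of Pollatschek and Avi-Itzhak [13].

We now define the rate. Let $\mathcal E$ be any nonempty set of pairs of probability vectors, the two vectors of a pair having the same finite length. For bounded $\varphi:[0,\infty)\to\mathbb R$, set
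$$(\Lambda\varphi)(\ell)=1-\gamma+\gamma\inf_{(p,q)\in\mathcal E}\sum_{j:\,p_j>0}p_j\,\varphi\Big(\ell\,\frac{q_j}{p_j}\Big)\qquad\text{for }\ell\ge1,\tag{1}$$
and $(\Lambda\varphi)(\ell)=\ell\,(\Lambda\varphi)(1)$ for $\ell<1$. The operator $\Lambda$ is a monotone $\gamma$-contraction in the supremum norm. Let $f$ be its fixed point, and define
$$\rho(\mathcal E)=1-f(1).\tag{2}$$
Since $\Lambda$ preserves the functions with values in $[0,1]$, we have $0\le f\le1$ and hence $0\le\rho\le\gamma$.

The next lemma compares the discounted sums of one nonnegative cost under two Markov chains.

**Lemma 1.** *Let $P$ and $Q$ be stochastic matrices whose $i$-th rows form a pair of $\mathcal E$ for every $i$. If $r\ge0$, $d=r+\gamma Qd$ and $x\le r+\gamma Px$, then*
$$x-d\le\rho(\mathcal E)\,\|x\|\,e.$$

*Proof.* We have $d\ge0$, so the case $x=0$ is trivial. By scaling, assume $\|x\|=1$. Then $u=e-x$ satisfies $u\ge0$ and $u\ge(1-\gamma)e-r+\gamma Pu$. Define
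$$\varphi(\ell)=\min\Big\{1,\ \min_i\big(u(i)+\ell d(i)\big)\Big\}.$$
Fix $i$, and let $p$ and $q$ be the $i$-th rows of $P$ and $Q$. For $\ell\ge1$,
$$u(i)+\ell d(i)\ \ge\ 1-\gamma+(\ell-1)r(i)+\gamma\sum_j\big(p_ju(j)+\ell q_jd(j)\big)\ \ge\ (\Lambda\varphi)(\ell).$$
In the second step we dropped $(\ell-1)r(i)$ and the terms with $p_j=0$, which are nonnegative. For $\ell<1$,
$$u(i)+\ell d(i)\ge\ell\,\big(u(i)+d(i)\big)\ge\ell\,(\Lambda\varphi)(1)=(\Lambda\varphi)(\ell).$$
Since also $\Lambda\varphi\le1$, we obtain $\varphi\ge\Lambda\varphi$, and therefore $\varphi\ge f$. At $\ell=1$ this gives $e-x+d\ge(1-\rho)e$. ∎

Let $\tau$ and $h^2$ be the suprema over $\mathcal E$ of the total variation distance and of the squared Hellinger distance. Put
$$\rho_\tau=\frac{\gamma\tau}{1-\gamma+\gamma\tau},\qquad R=\frac{\gamma h^2}{1-\gamma}.$$
Total variation bounds $\rho$ from above, while the Hellinger distance bounds it from both sides.

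**Theorem 2.** *For every $\mathcal E$,*
$$\rho\le\rho_\tau,\qquad \rho\ge\frac{R}{1+R},\qquad \rho^2\le8R(1-\rho).$$
*Consequently, if $R>0$,*
$$1+R\le\frac1{1-\rho}\le2+8R,\qquad \frac18\log\Big(1+\frac1R\Big)\le\log\frac1\rho\le\log\Big(1+\frac1R\Big).\tag{3}$$

*Proof.* For the first bound, take $\varphi(\ell)=(1-\rho_\tau)\min\{1,\ell\}$. For $\ell\ge1$,
$$(\Lambda\varphi)(\ell)\ge1-\gamma+\gamma(1-\rho_\tau)(1-\tau)=1-\rho_\tau.$$
Thus $\varphi\le\Lambda\varphi$, and so $\varphi\le f$.

For the second bound, take $\varphi(\ell)=\min\{1,\sqrt\ell/(1+R)\}$. Since $(1-\gamma)(1+R)+\gamma(1-h^2)=1$, for $\ell\ge1$ we have
$$(\Lambda\varphi)(\ell)\le1-\gamma+\frac{\gamma(1-h^2)\sqrt\ell}{1+R}\le\frac{\sqrt\ell}{1+R}.$$
The same bound follows for $\ell<1$, because $\ell\le\sqrt\ell$. Thus $\Lambda\varphi\le\varphi$, and so $f(1)\le1/(1+R)$.

For the third bound we may assume $R>0$, since otherwise $\tau=0$ and $\rho=0$. Let $w>0$ solve $w(w+2)=1/(2R)$, and define
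$$c=\frac{w(w+1)}{w+2},\qquad\psi(y)=\Big(\frac{w^2}{y+c}-w\Big)_+,\qquad\varphi(\ell)=\min_{y\ge0}\{\psi(y)+\ell y\}.$$
The function $\psi$ has slope at most $-1$ on $[0,w-c]$ and vanishes beyond this interval. Hence $\varphi$ is bounded, and $\varphi(\ell)=\ell(w-c)$ for $\ell\le1$. It therefore suffices to check $\varphi\le\Lambda\varphi$ at points $\ell\ge1$.

Put $F=(1-h^2)^2$, so that $1-\gamma F\le(1-\gamma)(1+2R)$. For every $y\ge0$,
$$\frac{w^2}{\gamma y+c}-\frac{\gamma Fw^2}{y+c}\le\frac{w^2(1-\gamma F)}{c}\le(1-\gamma)(1+w).\tag{4}$$
The first inequality is equivalent to $Fy/(y+c)\le y/(\gamma y+c)$. The second uses $w^2(1+2R)=c(1+w)$.

Fix $(p,q)\in\mathcal E$. Let $y_j$ attain the minimum defining $\varphi(\ell q_j/p_j)$, with $y_j=0$ if $p_j=0$, and let $\bar y=\sum_jq_jy_j$. The Cauchy–Schwarz inequality gives $\sum_jp_j/(y_j+c)\ge F/(\bar y+c)$. Together with (4), this yields
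$$1-\gamma+\gamma\sum_jp_j\psi(y_j)\ \ge\ 1-\gamma-\gamma w+\frac{\gamma Fw^2}{\bar y+c}\ \ge\ \frac{w^2}{\gamma\bar y+c}-w.$$
The left side is also nonnegative, so it is at least $\psi(\gamma\bar y)$. Adding $\gamma\ell\bar y$ gives
$$1-\gamma+\gamma\sum_{j:\,p_j>0}p_j\varphi(\ell q_j/p_j)\ge\psi(\gamma\bar y)+\ell\gamma\bar y\ge\varphi(\ell).$$
Thus $\varphi\le f$, and $\rho\le1-(w-c)=2/(w+2)$. It follows that $\rho^2/(1-\rho)\le4/(w(w+2))=8R$.

Two of the inequalities in (3) restate $\rho\ge R/(1+R)$. The other two follow from $1/(1-\rho)=1+\rho+\rho^2/(1-\rho)$ and, with $s=1/\rho$, from $1/R\le8s(s-1)\le s^8-1$. ∎

## 4 SNM I

In this section we show that $\rho$ is the exact worst-case rate of SNM I. The first step is to see that Lemma 1 is tight for every risk model.

A *test tree* for a risk model is a finite rooted tree, with root $o$, that carries the following data.

- Each internal node $i$ has a distribution $\mu_i$ on its children and two elements $p^i,q^i\in\mathcal P(\mu_i)$. We require $q^i$ to be *exposed*, that is, the unique maximizer over $\mathcal P(\mu_i)$ of some linear function.
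- Each leaf is absorbing: $\mu_i=p^i=q^i=\mathbf 1_i$.
- There is a cost $r\ge0$ on the nodes such that $x=(I-\gamma P)^{-1}r$ satisfies $x\le e$.

Here $P$ and $Q$ have rows $p^i$ and $q^i$. We write $d=(I-\gamma Q)^{-1}r$.

**Lemma 3.** *Let $\mathcal E$ be the pair set of a risk model. For every $\varepsilon>0$ there is a test tree with $x(o)-d(o)>\rho(\mathcal E)-\varepsilon$.*

*Proof.* Let $\varphi(\ell)$ be the infimum of $1-x(o)+\ell d(o)$ over all test trees. A single leaf with zero cost shows that $0\le\varphi\le1$.

In any test tree we may raise $r(o)$ until $x(o)=1$. This raises $x(o)$ and $d(o)$ by the same amount and changes no other entry. Hence $\varphi(\ell)\le\ell\varphi(1)$.

Now fix $\ell\ge1$, $\eta>0$ and $p,q\in\mathcal P(\mu)$. For each $j$ with $p_j>0$, choose a test tree whose root values $x_j,d_j$ satisfy
$$1-x_j+(\ell q_j/p_j)\,d_j\le\varphi(\ell q_j/p_j)+\eta.$$
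For $p_j=0$, choose the leaf with zero cost. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points [17, Section 18]. So some exposed $q'\in\mathcal P(\mu)$ has $\sum_jq_j'd_j\le\sum_jq_jd_j+\eta$.

Attach the chosen trees to a new root with zero cost and data $(\mu,p,q')$. Then $x(o)=\gamma\sum_jp_jx_j$ and $d(o)=\gamma\sum_jq'_jd_j$, so
$$\varphi(\ell)\le1-\gamma+\gamma\sum_{j:\,p_j>0}p_j\varphi(\ell q_j/p_j)+(1+\ell)\eta.$$
Hence $\varphi\le\Lambda\varphi$ on $[1,\infty)$, and by the preceding paragraph also on $[0,1)$. Therefore $\varphi(1)\le f(1)=1-\rho$. ∎

We can now state the main result. Its condition $v_0\le Dv_0$ costs at most one iteration, because $v_1=T_0v_1\le Dv_1$ for every $v_0$.

**Theorem 4.** *Let $\rho=\rho(\mathcal E)$, and let $\{v_k\}$ be generated by SNM I from a point with $v_0\le Dv_0$.*

*(i) If $\mathcal E$ contains every pair of elements of each envelope, then $v_k\le v_{k+1}\le v^*$ and*
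$$\|v_{k+1}-v^*\|\le\rho\,\|v_k-v^*\|\qquad\text{for all }k\ge0.$$

*(ii) If $\mathcal E$ is the pair set of a risk model, then for every $K\ge1$*
$$\sup\frac{\|v_K-v^*\|}{\|v_0-v^*\|}=\rho^K.$$
*The supremum is over all finite MDPs with discount factor $\gamma$ that use the model, and all such $v_0\ne v^*$. It is approached with two actions per state, however ties are broken.*

*Proof.* (i) Suppose $v_k\le Dv_k$. Then $v_k\le T_kv_k$, so $v_k\le v_{k+1}$. Moreover $v_{k+1}=T_kv_{k+1}\le Dv_{k+1}$, so $v_{k+1}\le v^*$ and the hypothesis propagates.

Let $\pi$ attain the minimum in $T_kv_{k+1}$. Then $v_{k+1}=g_\pi+\gamma Qv_{k+1}$, where $Q$ is worst-case for $(\pi,v_k)$. Let $P$ be worst-case for $(\pi,v^*)$, and set
$$r=D_\pi v_k-v_k\ge0,\qquad d=v_{k+1}-v_k,\qquad x=v^*-v_k.$$
Then $d=r+\gamma Qd$. From $v^*\le g_\pi+\gamma Pv^*$ and $g_\pi+\gamma Pv_k\le D_\pi v_k$ we get $x\le r+\gamma Px$. Lemma 1 gives $v^*-v_{k+1}=x-d\le\rho\|x\|e$.

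(ii) By (i), only the lower bound is needed, and we may assume $\rho>0$.

*The instance.* Take a test tree from Lemma 3 and a small $\eta>0$. Each node has at most one parent, and an exposing vector may be shifted and scaled. So there is a vector $y$ on the nodes, with $0\le y\le\eta e$, such that each $q^i$ is the unique maximizer of $\langle\cdot,y\rangle$ over $\mathcal P(\mu_i)$. Replace $r$ by $r+\eta e$, update $d$, and keep $x$. Then
$$0\le y\le r\le d,\qquad d=r+\gamma Qd,\qquad x\le e,\qquad x\le r+\gamma Px.\tag{5}$$
The number $\theta=x(o)-d(o)$ can be made positive and arbitrarily close to $\rho$. Put $s_j=\theta^{j-1}$.

The MDP consists of $K$ copies of the tree. Write $(j,i)$ for node $i$ of copy $j$. Its actions are as follows.

- Action 1 at $(j,i)$ costs $s_jr(i)$ and moves within copy $j$ according to $\mu_i$.
- Action 2 at $(1,i)$ costs $(1-\gamma)(1+y(i))$ and stays at $(1,i)$.
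- Action 2 at $(j,i)$, for $j\ge2$, costs $s_{j-1}(r(o)-d(o))+s_jy(i)$ and moves into copy $j-1$ according to $\mu_o$.

Call $v$ *pinned on copy $j$* if $v(j,\cdot)=s_jy-ce$ for some $c\ge0$. In that case $v(j,\cdot)\le s_jd$, and the unique maximizer for a transition $\mu_i$ into copy $j$ is $q^i$.

*An observation.* Let $j\ge2$. Consider the risk-neutral Bellman equation on copy $j$, with $q^i$ used for every transition $\mu_i$ into copies $j-1$ and $j$. Suppose the values on copy $j-1$ are given and satisfy $v(j-1,\cdot)\le s_{j-1}d$. We claim that the solution on copy $j$ is pinned, and that action 2 attains the minimum there.

Indeed, action 2 at $(j,i)$ has value $s_jy(i)-c$, where
$$c=\gamma\,\langle q^o,\ s_{j-1}d-v(j-1,\cdot)\rangle\ge0.$$
If $v(j,\cdot)=s_jy-ce$, then action 1 has values $s_j(r+\gamma Qy)-\gamma ce\ge s_jy-ce$. So $s_jy-ce$ is the unique solution.

*The initial point.* Set $v_0(1,\cdot)=y$, and define $v_0$ on copies $2,\dots,K$ in turn as the solution in the observation. Then $v_0$ is pinned on every copy. We have $v_0\le Dv_0$ on copy 1 by (5), and $v_0=Dv_0$ on the other copies.

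On copy 1, action 2 gives $v^*\le e+y$, so $v^*-v_0\le e$ there. On copy $j\ge2$, action 2 attains $Dv_0=v_0$, so $v^*-v_0$ is at most $\gamma$ times its maximum over copy $j-1$. Hence $\|v_0-v^*\|\le1$.

*The iterates.* Suppose $v_{k-1}$ is pinned on all copies $j\ge k$. Then $T_{k-1}$ uses the rows of $Q$ on these copies. Action 1 gives $v_k(k,\cdot)\le s_kr+\gamma Qv_k(k,\cdot)$, and so $v_k(k,\cdot)\le s_kd$. Applying the observation to $j=k+1,\dots,K$ in turn shows that $v_k$ is pinned on all copies $j\ge k+1$. By induction, $v_K(K,\cdot)\le s_Kd$.

*The solution.* Let $X(j,\cdot)=s_jx$. We check that $X\le DX$ using (5). At $X$, action 1 has values at least $s_j(r+\gamma Px)\ge s_jx$. Action 2 has values at least $(1-\gamma)e+\gamma x\ge x$ on copy 1. On copy $j\ge2$ its value is at least $s_{j-1}(x(o)-d(o))=s_j\ge s_jx(i)$.

Therefore $X\le v^*$, and
$$(v^*-v_K)(K,o)\ge s_K\big(x(o)-d(o)\big)=\theta^K.$$
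Letting $\theta\to\rho$ completes the proof. ∎

The number of states in (ii) grows with $K$. The theorem is thus consistent with the local quadratic convergence on a fixed instance established in [1].

For spectral risk measures, the fixed point of $\Lambda$ can be found explicitly. Let $\sigma$ be a nondecreasing probability density on $[0,1]$. The associated risk of a cost $v$ under $\mu$ is $\int_0^1\sigma(u)F^{-1}(u)\,du$, where $F^{-1}$ is the quantile function of $v$. The envelope consists of the $p$ for which $\langle p,v\rangle$ never exceeds the risk of $v$.

We use Spitzer's identity [18]. It states that a random walk $S_t$, with $S_0=0$ and independent identically distributed real increments, satisfies
$$\sum_{t\ge0}\gamma^t\,\mathbb E\exp\Big(-\max_{s\le t}S_s\Big)=\exp\Big(\sum_{t\ge1}\frac{\gamma^t}{t}\,\mathbb E\exp\big(-(S_t)_+\big)\Big).\tag{6}$$
The reduction to one extremal pair in the proof below follows Blackwell's comparison of experiments [19], as used for composition in differential privacy [20].

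**Theorem 5.** *Let $V_t$ be the total variation distance between the densities $\prod_{s\le t}\sigma(u_s)$ and $\prod_{s\le t}\sigma(1-u_s)$ on $[0,1]^t$. The rate of the spectral risk model is*
$$\rho=1-\exp\Big(-\sum_{t\ge1}\frac{\gamma^t}{t}V_t\Big).$$

*Proof.* We first show that for all $(p,q)\in\mathcal E$ and $\ell\ge0$,
$$\sum_j\min\{p_j,\ell q_j\}\ge\int_0^1\min\{\sigma(u),\ell\sigma(1-u)\}\,du.\tag{7}$$
Testing against minus the indicator of a set $A$ shows that every $p\in\mathcal P(\mu)$ has $p(A)\ge\int_0^{\mu(A)}\sigma$. Take $A=\{j:p_j\le\ell q_j\}$ and $\beta=\mu(A)$. The left side of (7) equals
$$p(A)+\ell q(A^c)\ge\int_0^\beta\sigma(u)\,du+\ell\int_\beta^1\sigma(1-u)\,du,$$
which proves (7).

Next let $\mu$ be uniform on $n$ points, $p_j=\int_{(j-1)/n}^{j/n}\sigma$ and $q_j=p_{n+1-j}$. Both vectors lie in $\mathcal P(\mu)$ by the rearrangement inequality. The corresponding step densities converge in $L^1$ to $\sigma(u)$ and $\sigma(1-u)$. So along this sequence, (7) tends to an equality for every $\ell$.

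Let $U_1,U_2,\dots$ be independent with density $\sigma$. Put $\xi_t=\sigma(1-U_t)/\sigma(U_t)$, $L_0=1$ and $L_t=\xi_1\cdots\xi_t$. Let $N$ be independent of these variables, with $\mathbb P(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Define
$$M=\min_{0\le t\le N}L_t,\qquad\bar f(\ell)=\mathbb E\min\{1,\ell M\}.$$

We claim that $\bar f=f$. We have $\sum_{p_j>0}p_j\bar f(\ell q_j/p_j)=\mathbb E\sum_j\min\{p_j,\ell Mq_j\}$. By (7) and dominated convergence, the infimum of this expression over $\mathcal E$ is $\mathbb E\bar f(\ell\xi_1)$. For $\ell\ge1$, conditioning on whether $N=0$ gives
$$\bar f(\ell)=1-\gamma+\gamma\,\mathbb E\bar f(\ell\xi_1).$$
For $\ell<1$ we have $\bar f(\ell)=\ell\bar f(1)$, since $M\le1$. Thus $\bar f=\Lambda\bar f$, and $1-\rho=\mathbb EM$.

Finally, apply (6) to $S_t=-\log L_t$. If $\xi_t$ can vanish, apply it with $\max\{\xi_t,\eta\}$ in place of $\xi_t$ and let $\eta\to0$. Since $\mathbb E\min\{1,L_t\}=1-V_t$, we obtain
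$$\mathbb EM=(1-\gamma)\exp\Big(\sum_{t\ge1}\frac{\gamma^t}{t}(1-V_t)\Big)=\exp\Big(-\sum_{t\ge1}\frac{\gamma^t}{t}V_t\Big).\qquad∎$$

**Corollary 6.** *For $\mathrm{CVaR}_\zeta$ we have $\tau=\min\{1,(1-\zeta)/\zeta\}$ and $\rho=\rho_\tau$. For the mixture $(1-\kappa)\mathbb E+\kappa\,\mathrm{CVaR}_{1/2}$, with $0<\kappa<1$,*
$$\rho=\frac{2\gamma\kappa}{1-\gamma+\gamma\kappa+\sqrt{1-\gamma^2+\gamma^2\kappa^2}}.$$

*Proof.* For CVaR, $\sigma$ is the uniform density on $[1-\zeta,1]$. The value of $\tau$ follows from (7) and its tightness at $\ell=1$. Moreover $V_t=1-(1-\tau)^t$, and summing the series gives $\rho_\tau$.

For the mixture, $\sigma$ equals $1-\kappa$ on $[0,\frac12)$ and $1+\kappa$ on $[\frac12,1]$. Let $b=(1-\kappa)/(1+\kappa)$. Then $L_t=b^{W_t}$, where $W$ is a simple random walk that steps up with probability $(1+\kappa)/2$. It reaches level $j$ by time $N$ with probability $z^j$, where $z$ is the root in $(0,1)$ of $2z=\gamma(1+\kappa)+\gamma(1-\kappa)z^2$:
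$$z=\frac{\gamma(1+\kappa)}{1+\sqrt{1-\gamma^2+\gamma^2\kappa^2}}.$$
Hence $1-\rho=\mathbb EM=(1-z)/(1-bz)$, which simplifies to the stated formula. ∎

We next ask whether another method could make better use of the same convex programs. Consider problems with costs in $[0,1-\gamma]$, whose envelopes contain the nominal distributions and have total variation diameter at most $\tau$. The envelopes are otherwise arbitrary.

A *$k$-query method* is a deterministic procedure that knows $\gamma$, $\tau$, the costs and the nominal distributions. It submits $k$ vectors $v$ adaptively. For each one it receives a maximizer of $\langle\cdot,v\rangle$ over every envelope. It may perform unlimited computation, and it then outputs an estimate of $v^*$. Unlike the first-order methods for which lower bounds are proved in [22], this class includes Newton-type methods. The proof uses a resisting oracle in the manner of [21].

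**Theorem 7.** *For $n\ge2k+3$, the smallest worst-case error of a $k$-query method is $\frac12\rho_\tau^{k+1}$. It is attained by running SNM I from $v_0=0$ and returning $v_{k+1}+\frac12\rho_\tau^{k+1}e$.*

*Proof.* The nominal distributions are maximizers at $v_0=0$, so computing $v_{k+1}$ takes $k$ queries. We have $v_0\le Dv_0$ and $0\le v^*\le e$. Theorems 2 and 4 give $0\le v^*-v_{k+1}\le\rho_\tau^{k+1}e$, which proves the upper bound.

For the lower bound, one action per state suffices. There are two absorbing states: $c_0$, with cost $1-\gamma$, and $z_0$, with cost $0$. Every other state $i$ has cost $0$, nominal distribution $(1-\tau)\mathbf 1_i+\tau\mathbf 1_{z_0}$, and envelope
$$(1-\tau)\mathbf 1_i+\tau\operatorname{conv}\{\mathbf 1_j:j\in S_i\},$$
for a set $S_i\ni z_0$ still to be chosen. The Bellman equation at $i$ reads $v^*(i)=\rho_\tau\max_{S_i}v^*$. Answering a query at $i$ amounts to naming a maximizer of $v$ over $S_i$.

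These $n-2$ states are initially unlabeled. At query $t$, give the label $z_t$ to an unlabeled state with the largest entry of $v$, and the label $c_t$ to any other unlabeled state. With $Z_t=\{z_0,\dots,z_t\}$, set
$$S_{z_t}=Z_t,\qquad S_{c_t}=Z_t\cup\{c_{t-1}\}.$$
Answer at labeled states according to their sets, and at unlabeled states with a maximizer over $Z_t$. After query $k$, at least one state is unlabeled. Give all such states the set $Z_k$ in one instance, and the set $Z_k\cup\{c_k\}$ in a second instance.

All answers are valid in both instances. Indeed, consider a state that is still unlabeled after query $t$. Its final set contains $Z_t$. The other members of that set were unlabeled before query $t$, so their entries in that query are at most $v(z_t)$.

In both instances $v^*(z_t)=0$ and $v^*(c_t)=\rho_\tau^t$. An unlabeled state has value $0$ in the first and $\rho_\tau^{k+1}$ in the second. The method returns the same vector in both, so it errs by at least $\frac12\rho_\tau^{k+1}$ in one of them. ∎

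These instances have squared Hellinger diameter at most $\tau$. By (3), SNM I is therefore also optimal over envelopes of given Hellinger diameter, up to a factor 8 in the exponent.

## 5 SNM II

SNM II linearizes the choice of action. Its rate is therefore controlled by the distance between the transitions of different actions. Let $\mathcal E'$ consist of all pairs $(p,q)$ with $p\in\mathcal P(i,a)$ and $q\in\mathcal P(i,a')$, for some state $i$ and actions $a,a'$. Let $\rho'$ and $R'$ be the corresponding quantities of Section 3.

**Theorem 8.** *For every $v_0$, the iterates of SNM II satisfy*
$$\|v_{k+1}-v^*\|\le\rho'\,\|v_k-v^*\|\qquad\text{for all }k\ge1.$$
*Let $K$ be the least positive integer with $n(\rho')^K<1-\rho'$. Then $v_k=v^*$ for all $k\ge1+n(m-1)K$. The number of iterations is thus $O\big(nm(1+R')\log(n(2+R'))\big)$.*

*Proof.* For $k\ge1$ we have $v_k=D_{\pi_k}v_k\ge Dv_k$, so $v_k\ge v^*$. Let $\pi^*$ be an optimal policy. Let $P$ be worst-case for $(\pi^*,v_k)$, and let $Q$ be worst-case for $(\pi_{k+1},v_{k+1})$. Set
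$$r=v_k-g_{\pi_{k+1}}-\gamma Qv_k,\qquad d=v_k-v_{k+1},\qquad x=v_k-v^*.$$
Then $r\ge v_k-Dv_k\ge0$ and $d=r+\gamma Qd$. Since $Dv_k\le g_{\pi^*}+\gamma Pv_k$ and $v^*\ge g_{\pi^*}+\gamma Pv^*$, we have
$$x-\gamma Px\le v_k-Dv_k\le r.$$
Lemma 1 gives the contraction.

For termination we adapt the action elimination argument of [5, 6]. Let $b_\pi=D_\pi v^*-v^*\ge0$, and suppose $v_k\ne v^*$. Now let $P$ be worst-case for $(\pi_k,v_k)$. Then $v_k-v^*\le(I-\gamma P)^{-1}b_{\pi_k}$. So for some state $i$, the vector $r=b_{\pi_k}(i)\mathbf 1_i$ satisfies
$$\|(I-\gamma P)^{-1}r\|\ge\|v_k-v^*\|/n.$$
In particular, the action $\pi_k(i)$ is not optimal.

Suppose $\pi_l(i)=\pi_k(i)$ for some $l>k$, and let $Q$ be worst-case for $(\pi_l,v^*)$. Then $v_l-v^*\ge(I-\gamma Q)^{-1}b_{\pi_l}\ge(I-\gamma Q)^{-1}r$. Lemma 1, applied with $x=(I-\gamma P)^{-1}r$, yields
$$\|v_l-v^*\|\ge(1-\rho')\,\|v_k-v^*\|/n.$$
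By the contraction, $l<k+K$. Hence, until $v^*$ is reached, every $K$ iterations permanently discard one of the at most $n(m-1)$ non-optimal state-action pairs. The last claim follows from (3). ∎

With singleton envelopes, Theorem 8 is a statement about Howard's policy iteration for ordinary MDPs. It replaces $1/(1-\gamma)$ in the bound of [6] by $1/(1-\rho')$, which is never larger and can stay bounded as $\gamma\to1$. We do not claim that $\rho'$ is the exact rate of SNM II.

## 6 SNM III

On general stochastic games, the Pollatschek–Avi-Itzhak iteration can cycle [14, 15], and its line-search variant can also fail [16]. The convergence condition in [13] requires the transitions of all actions to be close. Here the actions are arbitrary, and we ask how much risk aversion SNM III tolerates.

**Theorem 9.** *(i) If every envelope has total variation diameter at most $\tau$, and $3\gamma\tau<(1-\gamma)^2$, then SNM III converges geometrically to $v^*$ from every $v_0$.*

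*(ii) Let $\gamma\ge3/4$ and $\tau=\min\{1,(1-\zeta)/\zeta\}\ge4(1-\gamma)^2$. Then there is a $\mathrm{CVaR}_\zeta$ MDP with $\lfloor1/(1-\gamma)\rfloor$ states on which SNM III cycles from an open set of initial points.*

*Proof.* (i) Let
$$A_k=\|(v_k-v^*)_+\|,\qquad B_k=\|(v^*-v_k)_+\|,\qquad s_k=A_k+B_k,\qquad\eta=\frac{\gamma\tau}{1-\gamma}.$$
If $P$ is worst-case for $(\pi,v)$ and $Q$ is worst-case for $(\pi,w)$, then $(P-Q)w\le0$. Therefore
$$(P-Q)v\le(P-Q)(v-w)\le\tau\big(\max(v-w)-\min(v-w)\big)e.\tag{8}$$

Apply (8) with $\pi=\pi_{k+1}$, $v=v^*$ and $w=v_k$. This gives
$$v^*\le D_{\pi_{k+1}}v^*\le g_{\pi_{k+1}}+\gamma Q_kv^*+\gamma\tau s_ke,$$
and hence $B_{k+1}\le\eta s_k$.

For $k\ge1$, apply (8) with $\pi=\pi_k$, $v=v_k$ and $w=v_{k-1}$. This gives $Dv_k-v_k\le\gamma\tau(s_k+s_{k-1})e$, and hence
$$v_{k+1}-v_k=(I-\gamma Q_k)^{-1}(Dv_k-v_k)\le\eta(s_k+s_{k-1})e.$$
Since $v_{k+1}=Dv_k+\gamma Q_k(v_{k+1}-v_k)$, we obtain $A_{k+1}\le\gamma A_k+\eta(s_k+s_{k-1})$.

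Altogether, $s_{k+1}\le(\gamma+3\eta)\max\{s_k,s_{k-1}\}$. The assumption says that $\gamma+3\eta<1$.

(ii) The integer $n=\lfloor1/(1-\gamma)\rfloor$ satisfies $n\ge2$ and
$$(n+1)\gamma\tau>3(1-\gamma),\qquad(n+1)(1-\gamma)<2\gamma.\tag{9}$$
The states are the integers modulo $n$. State $i$ has the following $n$ actions.

- Action $a\le n-1$ costs $a+1-2\gamma$ and moves to state $i-a+1$.
- Action $n$ costs $-(1-\gamma)$. It stays at $i$ with probability $\zeta$ and moves to $i-1$ otherwise.

Let $x_1=-1$, and $x_j=j$ for $2\le j\le n$. The *level* of state $i$ at time $k$ is the number $j\in\{1,\dots,n\}$ congruent to $i+k$. We show that $v_k(i)=x_j$ defines an orbit of SNM III.

Let $b(a,j)$ be the value of action $a$ at $v_k$, in the state of level $j$, minus $x_j$. An action $a\le n-1$ leads to level $j-a+1$ modulo $n$. This gives
$$b(a,j)\ge2\quad(j<a),\qquad b(a,j)=(1-\gamma)(a+1-j)\quad(j>a),$$
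$$b(1,1)=3(1-\gamma),\qquad b(a,a)=1-3\gamma\quad(2\le a\le n-1).$$
Under action $n$ at a level $j\ge2$, state $i-1$ has a lower value than state $i$, so the unique worst-case distribution is $\mathbf 1_i$. At level 1, state $i-1$ has value $n$ and receives mass $\tau$. Thus
$$b(n,j)=-(1-\gamma)(j+1)\quad(j\ge2),\qquad b(n,1)=\gamma\tau(n+1).$$

At level 1, action 1 is the unique minimizer by (9). At a level $j\ge2$, action $n$ is strictly better than every action $a\le n-1$ with $a\ne j$. If $j\le n-1$, action $j$ is better still, because (9) gives $1-3\gamma<-(1-\gamma)n$. So at each level $j$ the unique greedy action is $j$.

We now solve the linear system for $v_{k+1}$. The state of level 1 stays in place and gets the value $2=x_2$. The state of level $n$ stays in place and gets the value $-1=x_1$. A state of any other level $j$ moves to the state of level 1 and gets $j+1-2\gamma+2\gamma=x_{j+1}$.

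Hence the orbit is as claimed, and it has period $n$. All the choices that determine $v_1$ are strict, so every point near $v_0$ leads to the same $v_1$. ∎

The proof of (ii) uses only $n\ge2$ and (9). For the parameters $\gamma=0.9$ and $\zeta=0.3$ of the benchmarks in [1], it gives a cycle with two states and two actions.

## 7 Computational Considerations

By Theorem 4 and (3), the worst-case number of risk-neutral MDPs that SNM I solves to gain a factor $\varepsilon$ lies, up to rounding, between one and eight times
$$\frac{\log(1/\varepsilon)}{\log(1+1/R)}.$$
The quantity $R$ is easy to bound. The squared Hellinger distance is at most half the Kullback–Leibler divergence, and at most half the $\chi^2$ divergence. By the triangle inequality, $h^2\le2\beta$ for a ball of radius $\beta$ in either divergence. This covers entropic Value at Risk. With $\beta=\kappa^2$, it also covers the mean–semideviation of order one or two with weight $\kappa$.

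The iteration count is therefore independent of the horizon when $\beta=O(1-\gamma)$ or $\kappa=O(\sqrt{1-\gamma})$. This is the scaling under which nested risk measures have nondegenerate continuous-time limits [23].

As an illustration, take $\gamma=0.999$ and $\varepsilon=10^{-6}$. The following worst-case counts are computed from Corollary 6.

| Method and risk measure | Rate | Iterations |
|---|---|---|
| SNM I, $0.99\,\mathbb E+0.01\,\mathrm{CVaR}_{1/2}$ | 0.352 | 14 |
| SNM I, $\mathrm{CVaR}_{0.99}$ | 0.910 | 147 |
| SNM I, $\mathrm{CVaR}_\zeta$ with $\zeta\le1/2$ | 0.999 | 13809 |
| Value iteration | 0.999 | 13809 |

For $\zeta\le1/2$, SNM I has no worst-case advantage over value iteration. The speed observed in [1] at $\zeta=0.3$ thus depends on the instances tested.

The risk-neutral problems need not be solved exactly. Suppose $v_k\le Dv_k$ and $\|w-T_kw\|\le(1-\gamma)\varepsilon_k$, and set $v_{k+1}=w-\varepsilon_ke$. Then $v_{k+1}\le T_kv_{k+1}\le Dv_{k+1}$, and $v_{k+1}$ is within $2\varepsilon_k$ of the exact iterate. Theorem 4(i) gives
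$$\|v_{k+1}-v^*\|\le\rho\,\|v_k-v^*\|+2\varepsilon_k.$$

Finally, Theorem 8 gives a global mesh-independent rate for Howard's method. Discretize the diffusion $dX=b(X,a)\,dt+dW$, with discount rate $\lambda$, on a periodic grid of width $\delta$ in dimension $\nu$. The standard chain moves by $\pm\delta$ along axis $l$ with probability $(1\pm\delta b_l)/(2\nu)$, and $\gamma=1/(1+\lambda\delta^2/\nu)$.

Assume $\delta|b_l|\le1/2$ and $\|b(x,a)-b(x,a')\|_2\le\kappa$. Each of these probabilities is at least $1/(4\nu)$, so the squared Hellinger distance between two actions is at most $\kappa^2\delta^2/(4\nu)$. Hence $R'\le\kappa^2/(4\lambda)$ and
$$\frac1{1-\rho'}\le2+\frac{2\kappa^2}{\lambda}.$$
This bound does not depend on the mesh or the dimension, and it needs no regularity of the drift or the cost.

## 8 Conclusions & Future Work

We determined the exact global rate of SNM I for every coherent risk measure and showed that the method is optimal on black-box envelopes. Its effective horizon is of order $1+\gamma h^2/(1-\gamma)$. For CVaR, the results separate two methods that look alike in experiments. SNM I has a horizon-free rate when $1-\zeta=O(1-\gamma)$, whereas SNM III can already cycle when $1-\zeta$ is of order $(1-\gamma)^2$.

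Three questions remain open. The first is the exact multi-step rate for policy evaluation under a general risk model, since the construction in Theorem 4 uses two actions. The second is the exact constant in Theorem 9. The third is whether Theorem 7 extends to randomized methods.
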